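\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\absconv}{\operatorname{absconv}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\KL}{\operatorname{KL}}
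\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Loss in Convex-Hull Bounds\\ for Weibull Processes with $0<r<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<r<1$ and $X_t=\sum_i t_iX_i$, where the $X_i$ are independent and symmetric with $\Pp(|X_i|>x)=e^{-x^r}$. Hu and Wang showed that the best convex-hull bound for $\E\sup_{t\in T}X_t$ can exceed this expectation by an arbitrarily large factor. We determine the worst possible factor, up to constants depending only on $r$, as a joint function of the dimension and the cardinality of $T$. Over all finite subsets of $\R^N$ it is of order $(N\log N)^{(1-r)/2}$. Over all sets of at most $M$ points, in arbitrary dimension, it is of order
\[
(\log M)^{\frac{2-r}{3r}}\quad\text{if }0<r<\tfrac12,
\qquad
(\log M)^{\frac{1-r}{r}}(\log\log M)^{-\frac{(1-r)(2-r)}{r(2+r)}}\quad\text{if }\tfrac12\le r<1.
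\]
For the unit ball of $\ell_q^N$ with fixed $1<q<2$, the factor is of order $(\log N)^{(1/r-1)(2/q-1)}$.
\end{abstract}

\section{Introduction and statement of the main results}

Let $X_1,\dots,X_N$ be independent symmetric random variables with finite moments. For $t\in\R^N$ and a bounded set $T\subset\R^N$, write
\[
X_t:=\sum_{i=1}^Nt_iX_i,\qquad b_X(T):=\E\sup_{t\in T}X_t.
\]
If $T-T$ lies in the absolutely convex hull of vectors $y_k$ with $\norm{X_{y_k}}_{L_{\log(k+2)}}\le B$, a union bound gives $b_X(T)\le CB$. Lata{\l}a \cite{Latala} asked when a suitable choice of the $y_k$ recovers the true order of $b_X(T)$.

For Gaussian and exponential coordinates such a choice is provided by Talagrand's chaining theorems \cite{Tal94,TalBook}. Lata{\l}a and Tkocz \cite{LaTk} extended this to a class of variables with regularly growing moments. Recently Hu, Wang and Wu \cite[Corollary 1.3]{HWW} gave a positive answer for all independent symmetric variables with log-concave tails.

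Weibull variables with exponent $0<r<1$ have log-convex tails. Bogucki \cite{Bog} studied their expected suprema through rearrangements. Hu and Wang \cite{HW} proved, using random subsets of the discrete cube, that for these variables the convex-hull bound cannot be reversed with a constant depending only on $r$. The purpose of this paper is to find the exact order of the loss.

Throughout, $0<r<1$ is fixed and $\Pp(|X_i|>x)=e^{-x^r}$ for $x\ge0$. We write $A\lesssim_rB$ if $A\le C_rB$ with $C_r$ depending only on $r$, and $A\simeq_rB$ if the reverse inequality holds as well. The letter $C$ denotes a universal constant. Moment norms are written $\norm{\cdot}_{L_p}$, and coordinate norms $\norm{\cdot}_p$.

\begin{definition}
Put $p_k:=\log(k+2)$. For a bounded set $T\subset\R^N$, the best convex-hull bound is
\[
m_X(T):=\inf\Bigl\{\sup_{k\ge1}\norm{X_{y_k}}_{L_{p_k}}:\ y_k\in\R^N,\ T-T\subset\absconv\{y_k:k\ge1\}\Bigr\}.
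\]
The \emph{optimal loss} is
\[
\Lambda_r(N,Q):=\sup\Bigl\{\frac{m_X(T)}{b_X(T)}:\ T\subset\R^N,\ 2\le|T|\le e^Q\Bigr\}.
\]
\end{definition}

As in \cite{HW}, the vectors $y_k$ are arbitrary. Using ordinary convex hulls would change $m_X$ only by a factor depending on $r$ \cite[Lemma 2.3]{HW}. The main theorem of \cite{HW} says that $\Lambda_r$ is unbounded. Our first result gives its growth in each variable.

\begin{theorem}\label{thm:main}
Fix $0<r<1$. For every $N\ge3$,
\begin{equation}\label{eq:dim}
\sup_{T\subset\R^N,\ 2\le|T|<\infty}\frac{m_X(T)}{b_X(T)}\simeq_r(N\log N)^{(1-r)/2}.
\end{equation}
For every $M\ge e^3$,
\begin{equation}\label{eq:card}
\sup_N\ \sup_{T\subset\R^N,\ 2\le|T|\le M}\frac{m_X(T)}{b_X(T)}\simeq_r
\begin{cases}
(\log M)^{\frac{2-r}{3r}},&0<r<\frac12,\\[4pt]
(\log M)^{\frac{1-r}{r}}(\log\log M)^{-\frac{(1-r)(2-r)}{r(2+r)}},&\frac12\le r<1.
\end{cases}
\end{equation}
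\end{theorem}

\begin{remark}
No rate is stated in \cite{HW}, where the loss $A$ is a fixed constant. For $e^Q$ points of $\{-1,1\}^N$, the argument there requires $A^2\lesssim_rN/Q$ and $(A\sqrt{NQ})^r\lesssim_rQ$. Even if $A$ is allowed to grow, these conditions restrict it to the orders $N^{(1-r)/2}$ and $Q^{(1-r)/(2r)}$. The first is smaller than \eqref{eq:dim} by a power of $\log N$, and the second is smaller than \eqref{eq:card} by a power of $Q=\log M$.
\end{remark}

Both parts of Theorem \ref{thm:main} are limiting cases of one formula.

\begin{notation}
Put
\[
\alpha:=\frac1r,\qquad \kappa:=\frac{(\alpha-1)(2\alpha-1)}{2\alpha+1},\qquad Q_N:=\frac{N^r}{(\log N)^{1-r}},\qquad \bar Q:=\min\{Q,Q_N\},
\]
and
\[
\Psi(N,Q):=(\bar Q\log N)^{(\alpha-1)/2}\sqrt{\log\frac{eQ_N}{\bar Q}},
\qquad
\Theta(Q):=\begin{cases}Q^{(2\alpha-1)/3},&\alpha>2,\\ Q^{\alpha-1}(\log Q)^{-\kappa},&1<\alpha\le2.\end{cases}
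\]
\end{notation}

\begin{theorem}\label{thm:joint}
Fix $0<r<1$. For all $N\ge3$ and $Q\ge3$,
\[
\Lambda_r(N,Q)\simeq_r\min\{\Psi(N,Q),\Theta(Q)\}.
\]
\end{theorem}

The extremal sets are random. The proof also shows that the convex-hull bound already loses an unbounded factor on some classical convex bodies.

\begin{theorem}\label{thm:balls}
Fix $0<r<1$ and $1<q<2$, and let $B_q^N$ be the unit ball of $\ell_q^N$. For $N\ge3$,
\[
\frac{m_X(B_q^N)}{b_X(B_q^N)}\simeq_{r,q}(\log N)^{(1/r-1)(2/q-1)}.
\]
\end{theorem}

Let us describe the proofs. The upper bounds start from Talagrand's chaining for exponential variables. As is customary in decomposition theorems (see \cite{TalBook,HWW}), each increment is split into its small and large coordinates. The small parts serve directly as vectors $y_k$, so the task is to cover the large parts. To obtain $\Psi$, we cover them by polynomially many sparse sign vectors. To obtain $\Theta$ for $r<1/2$, the coordinate vectors suffice. For $r\ge1/2$, we show that the supports of the large parts fit into a small number of small sets, and we use sign vectors on each of these sets.

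For the lower bounds we keep three ideas from \cite{HW}: the set is sampled at random, a point is tested against itself, and VC theory handles the dependence of $(y_k)$ on the sample. We change the distribution of the points, taking randomly signed graphs of random functions. Functions with independent values attain $\Psi$ when the dimension is not too large, once a few coordinates are deleted from the test vector. In higher dimensions we use vector-valued polynomials whose components have different degrees. The degrees are chosen so that the graphs are expensive to cover at every scale while the expected supremum stays small.

Section 2 collects the quoted results and two reductions. Sections 3 and 4 prove the upper bounds by $\Psi$ and by $\Theta$. Sections 5 and 6 contain the two constructions, and Section 7 completes the proofs.

\section{Moment estimates and preliminary reductions}

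From now on we drop the subscript $r$ from $\lesssim$ and $\simeq$. A parameter is called \emph{large} if it exceeds a suitable constant depending only on $r$. We realize $X_i=\eps_i\xi_i^\alpha$, where the $\eps_i$ are symmetric signs, the $\xi_i$ are exponential with mean one, and all are independent. For $p\ge1$ set
\[
\rho_p(u):=\sqrt p\,\norm u_2+p^\alpha\norm u_\infty,\qquad w_p(u):=\sqrt p\,\norm u_2+p\norm u_\infty.
\]
The definition of $\kappa$ is equivalent to
\begin{equation}\label{eq:kappa}
(\alpha-1-\kappa)(\alpha-\tfrac12)=\kappa.
\end{equation}
In particular $0<\kappa<\alpha-1$.

We quote three theorems. The first is due to Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{HMO}; for this form see \cite[Theorem 2.1 and Lemma 2.2]{HW}.

\begin{theorem}\label{thm:HMO}
For all $p\ge1$ and $u\in\R^N$, $\norm{X_u}_{L_p}\simeq\rho_p(u)$.
\end{theorem}

\begin{theorem}[Talagrand \cite{Tal94}, {\cite[Chapter 8]{TalBook}}]\label{thm:Tal}
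Every finite $T\subset\R^N$ has a refining sequence of partitions $(\mathcal A_n)_{n\ge0}$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_n|\le2^{2^n}$, such that
\[
\max_{t\in T}\sum_{n\ge0}\ \max_{u,v\in A_n(t)}w_{2^n}(u-v)\le C\,\E\max_{t\in T}\sum_it_i\eps_i\xi_i.
\]
Here $A_n(t)$ is the cell of $\mathcal A_n$ containing $t$.
\end{theorem}

\begin{theorem}[VC law of large numbers, see {\cite[Section 8.3]{Ver}}]\label{thm:VC}
Let $\mu$ be a finitely supported probability measure on $\R^d$, and let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$. Then
\[
\E\sup_G|\mu_n(G)-\mu(G)|\le C\sqrt{d/n},
\]
where $G$ runs over all closed halfspaces.
\end{theorem}

We also use two standard inequalities. The contraction principle \cite[Chapter 4]{LT} states that, for a finite set $U$ and $1$-Lipschitz functions $\phi_i$ vanishing at zero,
\[
\E\max_{u\in U}\sum_i\eps_i\phi_i(u_i)\le\E\max_{u\in U}\sum_i\eps_iu_i.
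\]
In particular, $\E\max_{u\in U}\sum_i\eps_ia_iu_i$ is nondecreasing in each $a_i\ge0$. Next, let $Q\ge1$ and $n\le e^Q$. If each of $Z_1,\dots,Z_n$ has variance at most $\sigma^2$ and is a sum of independent centered variables bounded by $B$, then Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\E\max_{j\le n}|Z_j|\le C(\sigma\sqrt Q+BQ).
\end{equation}
For Rademacher sums the term $BQ$ may be omitted.

The following language is convenient for the upper bounds.

\begin{definition}
A \emph{$K$-dictionary} is a finite set $\cD$ of pairs $(y,p)\in\R^N\times[1,\infty)$ such that, for every $H\ge1$, at most $e^{KH}$ pairs have $p\le H$. We call $p$ the \emph{label} of $y$, and put
\[
\norm v_\cD:=\inf\Bigl\{\sum_{(y,p)\in\cD}|c_{y,p}|\rho_p(y):\ v=\sum_{(y,p)\in\cD}c_{y,p}\,y\Bigr\}.
\]
A \emph{dictionary} is a $K$-dictionary with $K$ depending only on $r$.
\end{definition}

The functional $\norm\cdot_\cD$ is homogeneous and subadditive, and a union of two dictionaries is a dictionary.

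\begin{lemma}\label{lem:dict}
For every dictionary $\cD$ and every bounded set $T$, $m_X(T)\lesssim\sup_{t\in T}\norm t_\cD$.
\end{lemma}

\begin{proof}
Let $B>\sup_{t\in T}\norm t_\cD$. List the pairs with $y\ne0$ in order of increasing label. If $(y,p)$ is the $k$-th pair, then $k\le e^{Kp}$, so $p_k\le(K+2)p$. Put $y_k:=2By/\rho_p(y)$, and complete the sequence by zeros. Then $T-T\subset\absconv\{y_k\}$ and $\rho_{p_k}(y_k)\le2(K+2)^\alpha B$. Apply Theorem \ref{thm:HMO}.
\end{proof}

\begin{lemma}\label{lem:chain}
There is a universal constant $c_0\in(0,1/2]$ with the following property. Let $Q\ge3$, $0\in T\subset\R^N$, $|T|\le e^Q$ and $b_X(T)\le c_0$. Put $\cP:=\{2,4,8,\dots\}\cap[2,3Q]$. Then there are sets $U_p\subset T-T$ with $|U_p|\le2^p$ such that every $t\in T$ can be written as
\begin{equation}\label{eq:chain}
t=\sum_{p\in\cP}u_p(t),\qquad u_p(t)\in U_p,\qquad\sum_{p\in\cP}w_p(u_p(t))\le1.
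\end{equation}
Moreover, $b_X(U_p)\le b_X(T-T)\le1$, and $w_p(u)\le1$ for all $u\in U_p$.
\end{lemma}

\begin{proof}
We have $\xi_i\le1+\xi_i^\alpha$ and $\E\xi_i^\alpha\ge1$. By contraction and Jensen's inequality, the expectation in Theorem \ref{thm:Tal} is at most $2b_X(T)$.

Let $n_*$ be the least $n\ge1$ with $2^{2^n}\ge|T|$, so that $2^{n_*}\le3Q$. For $n<n_*$ fix a point in each cell of $\mathcal A_n$, and let $\pi_n(t)$ be the point fixed in $A_n(t)$, with $\pi_0(t)=0$. For $n\ge n_*$ put $\pi_n(t)=t$. The increment $u_{2^n}(t):=\pi_n(t)-\pi_{n-1}(t)$ takes at most $2^{2^n}$ values and is a difference of two points of $A_{n-1}(t)$. Since $w_{2p}\le2w_p$, \eqref{eq:chain} holds if $c_0$ is small. Take $U_p:=\{u_p(t):t\in T\}$, and note that $b_X(T-T)=2b_X(T)$.
\end{proof}

Both $m_X$ and $b_X$ are translation invariant and homogeneous. In the proofs of the upper bounds for $\Lambda_r$ we therefore assume that $0\in T$ and $b_X(T)=c_0$, and we use the notation of Lemma \ref{lem:chain}.

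For $a>0$, let $u^{>a}$ be the vector with coordinates $u_i\one_{\{|u_i|>a\}}$, and let $u^{\le a}:=u-u^{>a}$. Then
\begin{equation}\label{eq:small}
\rho_p(u^{\le a})\le w_p(u)+p^\alpha a.
\end{equation}

\section{Convex hulls of sparse sign vectors}

The goal of this section is the upper bound by $\Psi$. For $0<\delta\le1$ put
\[
I_\delta(v):=\sum_i|v_i|\log(1+|v_i|/\delta).
\]
The next lemma rests on the known principle that a random polytope contains all points of sufficiently large halfspace depth; see \cite{GKKMR,HLO}. Its case $\delta=1$ is essentially contained in \cite{GH,LPRT}. We need a version that is uniform in $\delta$.

\begin{lemma}\label{lem:cover}
Let $d\ge1$, $0<\delta\le1$ and $H\ge\log(ed/\delta)$. There is a set $\cY\subset\{-1,0,1\}^d$ with
\[
|\cY|\le e^{CH},\qquad\norm y_2^2\le C(\delta d+H)\quad(y\in\cY),
\]
whose convex hull contains every $v\in\R^d$ such that $\norm v_\infty\le1/2$ and $I_\delta(v)\le H$.
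\end{lemma}

\begin{proof}
Let $\mu=\bigotimes_i\mu_i$, where $\mu_i$ gives mass $\delta/2$ to each of $\pm1$ and mass $1-\delta$ to $0$. Let $D:=\{y:\norm y_2^2\le C_0(\delta d+H)\}$. We claim that, for suitable universal $C_0,C_1$, every $v$ as in the statement and every $x\ne0$ satisfy
\begin{equation}\label{eq:depth}
\mu(G)\ge e^{-C_1H},\qquad G:=\{y\in D:\ip xy\ge\ip xv\}.
\end{equation}
Given this, apply Theorem \ref{thm:VC} to $\mu$ conditioned on $D$. It yields a sample $\cY$ of at most $Cde^{2C_1H}\le e^{C'H}$ points which meets every such set $G$. No $v$ can then be strictly separated from $\cY$, and the lemma follows.

To prove \eqref{eq:depth}, we may assume that $|x_1|=\norm x_\infty=1$. Let $Y$ have law $\nu=\bigotimes_i\nu_i$, defined as follows. We put $Y_1=\sgn x_1$. For $i\ge2$, the coordinate $Y_i$ is set to $\sgn v_i$ with probability $|v_i|$, and is otherwise drawn from $\mu_i$. Then $S:=\sum_{i\ge2}x_i(Y_i-v_i)$ is a sum of independent centered variables bounded by $2$, and $\ip x{Y-v}\ge\frac12+S$.

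Let $\sigma^2=\E S^2$. If $\sigma^2\le1/8$, then $\Pp(S\ge-1/2)\ge1/2$ by Chebyshev's inequality. Otherwise $\E S^4\le3\sigma^4+4\sigma^2\le35\sigma^4$, and H\"older's inequality gives
\[
\sigma/\sqrt{35}\le\E|S|=2\E S_+\le2\sigma\,\Pp(S\ge0)^{1/2}.
\]
In both cases $\Pp(\ip xY\ge\ip xv)\ge1/140$. Also
\[
\E\norm Y_2^2\le1+\delta d+\norm v_1\le1+2\delta d+H/\log2.
\]
By Markov's inequality, $\nu(G)\ge1/280$ if $C_0$ is large enough.

We now estimate the relative entropy. First, $\KL(\nu_1\|\mu_1)=\log(2/\delta)\le H$. For $i\ge2$ with $v_i\ne0$, the density of $\nu_i$ with respect to $\mu_i$ is $1+\zeta$, where $\zeta(y)=|v_i|(\frac2\delta\one_{\{y=\sgn v_i\}}-1)$. Under $\mu_i$ we have $\E\zeta=0$ and $\E|\zeta|\le2|v_i|$. Since $|v_i|\le1/2$, we also have $|\log(1+\zeta)|\le\log(1+2|v_i|/\delta)$. Hence
\[
\KL(\nu_i\|\mu_i)=\E\log(1+\zeta)+\E\zeta\log(1+\zeta)\le4|v_i|\log(1+|v_i|/\delta).
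\]
Thus $\KL(\nu\|\mu)\le5H$. Passing to the partition $\{G,G^c\}$ does not increase relative entropy, so $\nu(G)\log(1/\mu(G))\le5H+\log2$. This proves \eqref{eq:depth}.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $N$ be large, $\ell:=\log N$ and $\delta:=\ell^{2\alpha-1}/N$. There is a dictionary $\cD_N$ in $\R^N$ such that $\norm z_{\cD_N}\lesssim\ell^\alpha$ whenever $I_\delta(z)\le\ell$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cover} with $d=N$ and $H=3\ell$, and give each $y\in\cY$ the label $\ell$. Then $\norm y_2^2\lesssim\ell^{2\alpha-1}$, so $\rho_\ell(y)\lesssim\ell^\alpha$. Since $\delta\le N^{-1/2}$, the condition $I_\delta(z)\le\ell$ forces $\norm z_\infty\le2$. Therefore $z/4$ is in the convex hull of $\cY$.
\end{proof}

\begin{proposition}\label{prop:upperPsi}
If $N$ is large and $Q\ge3$, then $\Lambda_r(N,Q)\lesssim\Psi(N,Q)$.
\end{proposition}

\begin{proof}
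Keep $\ell$ and $\delta$ from Lemma \ref{lem:sparse}, write $\Psi=\Psi(N,Q)\ge1$, and put
\[
F(p):=(p\ell)^{\alpha-1}\log\bigl(1+(Q_N/p)^\alpha\bigr).
\]
If $0<p\le\bar Q$, then $F(p)\le\alpha\Psi^2(p/\bar Q)^{\alpha-1}\log(e\bar Q/p)\lesssim\Psi^2$. If $\bar Q<p\le Q$, then $\bar Q=Q_N$ and $F(p)\le\ell^{\alpha-1}Q_N^\alpha/p\le\Psi^2$. Since $F(3p)\le3^{\alpha-1}F(p)$, we can choose $A=C_r\Psi\ge1$ so that $F(p)\le A^2$ for all $p\in\cP$.

For $u\in U_p\setminus\{0\}$, put $v:=u/w_p(u)$ and $a:=Ap^{-\alpha}$. Let $\cD$ consist of $\cD_N$ and all the pairs $(v^{\le a},p)$. This is a dictionary, and $\norm{v^{\le a}}_\cD\le2A$ by \eqref{eq:small}.

Consider $z:=\ell^\alpha v^{>a}/A$. Its nonzero coordinates exceed $z_0:=(\ell/p)^\alpha$ in absolute value. Moreover, $z_0/\delta=(Q_N/p)^\alpha$ and $\norm z_2^2\le\ell^{2\alpha}/(A^2p)$. As $x^{-1}\log(1+x/\delta)$ is decreasing,
\[
I_\delta(z)\le\frac{\norm z_2^2}{z_0}\log\Bigl(1+\frac{z_0}\delta\Bigr)\le\frac{\ell F(p)}{A^2}\le\ell.
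\]
Lemma \ref{lem:sparse} gives $\norm{v^{>a}}_\cD\lesssim A$. Hence $\norm u_\cD\lesssim Aw_p(u)$, and the result follows from \eqref{eq:chain} and Lemma \ref{lem:dict}.
\end{proof}

\section{Dimension-free control of the large coordinates}

We next prove two upper bounds that do not involve $N$. The first needs only the coordinate vectors.

\begin{proposition}\label{prop:upperA}
For all $N$ and all $Q\ge3$, $\Lambda_r(N,Q)\lesssim\min\{N,Q^{(2\alpha-1)/3}\}$.
\end{proposition}

\begin{proof}
Let $\omega_i:=\max_{u\in T-T}|u_i|$, and order the coordinates so that $\omega_1\ge\omega_2\ge\cdots$. Conditionally on $(\xi_i)$, Jensen's inequality gives $\E_\eps\max_{u\in T-T}X_u\ge\omega_j\xi_j^\alpha$ for every $j$. Therefore
\[
1\ge\omega_i\,\E\max_{j\le i}\xi_j^\alpha\ge\omega_i\bigl(\E\max_{j\le i}\xi_j\bigr)^\alpha\ge\omega_i\log^\alpha(i+1).
\]
Let $\cD_0$ be the dictionary in which the coordinate vector $e_i$ has label $p_i$. Then
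\begin{equation}\label{eq:coord}
\norm{u_ie_i}_{\cD_0}\lesssim1\qquad(u\in T-T,\ i\le N).
\end{equation}
This already gives $m_X(T)\lesssim N$.

Let $A:=Q^{(2\alpha-1)/3}$. For $u\in U_p\setminus\{0\}$ take $a:=Aw_p(u)p^{-\alpha}$, and form $\cD$ by adding the pairs $(u^{\le a},p)$ to $\cD_0$. The vector $u^{>a}$ has at most $\norm u_2^2/a^2\le p^{2\alpha-1}/A^2$ nonzero coordinates. By \eqref{eq:small} and \eqref{eq:coord},
\[
\norm u_\cD\lesssim Aw_p(u)+p^{2\alpha-1}/A^2.
\]
Summing along \eqref{eq:chain} gives $\norm t_\cD\lesssim A+Q^{2\alpha-1}/A^2=2A$ for every $t\in T$.
\end{proof}

The second bound requires finer information on the supports of the large parts. We use one step of the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ}. The proof, included for completeness, is the planting argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}.

\begin{lemma}\label{lem:spread}
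Let $j\ge1$ and $0<\delta<1$. Let $\mathcal G$ be a nonempty family of $j$-element subsets of $\{1,\dots,N\}$, and suppose that every set $I$ is contained in at most $(2^{-10}\delta)^{|I|}|\mathcal G|$ of its members. Let $R$ contain each element of $\{1,\dots,N\}$ independently with probability $\delta$. Then
\[
\Pp\bigl(\exists F\in\mathcal G:|F\cap R|\ge j/2\bigr)\ge1/2.
\]
\end{lemma}

\begin{proof}
Let $F$ be uniform on $\mathcal G$ and independent of $R$. Put
\[
Z(V):=\delta^{-j}|\mathcal G|^{-1}\#\{F'\in\mathcal G:F'\subset V\}.
\]
Then $\Pp(R\cup F=V)=Z(V)\Pp(R=V)$ for every $V$, so $\Pp(Z(R\cup F)\le1/4)\le1/4$.

Let $Z'$ be the contribution to $Z(R\cup F)$ of the sets $F'$ with $|F'\cap F|>j/2$. Given $F$, a set $F'$ lies in $R\cup F$ with probability $\delta^{j-|F'\cap F|}$. Grouping the sets $F'$ according to $I=F'\cap F$, we obtain
\[
\E[Z'\mid F]\le\sum_{I\subset F,\ |I|>j/2}2^{-10|I|}\le2^{-4j}\le\frac1{16}.
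\]
Hence $Z(R\cup F)>1/4\ge Z'$ with probability at least $1/2$. On this event some $F'\subset R\cup F$ has $|F'\cap F|\le j/2$, and thus $|F'\cap R|\ge j/2$.
\end{proof}

The next lemma is the main step. Its proof ends with a greedy selection of the kind used in the container method \cite{BMS,ST}.

\begin{lemma}\label{lem:cont}
Let $p$ be large, $h:=\log p$ and $a:=1/(ph^\kappa)$. Let $U\subset\R^N$ be a finite nonempty set with $b_X(U)\le1$ and $\norm u_2\le p^{-1/2}$ for $u\in U$. Then there are $H\simeq ph^{\kappa+1-\alpha}$ and at most $e^H$ sets of coordinates, each of size at most $p^\alpha$, such that every set
\[
S(u):=\{i:|u_i|>a\},\qquad u\in U,
\]
is contained in one of them.
\end{lemma}

\begin{proof}
Put $s:=4/(pa^2)=4ph^{2\kappa}$.

\emph{Step 1: intersections with a random set.} For $L>0$, let $R:=\{i:\xi_i>L\}$ and $\beta_i:=\one_{\{i\in R\}}$. The function $\phi(x):=\min\{(|x|-a/2)_+,a/2\}$ is $1$-Lipschitz and vanishes at zero, and $\sum_i\phi(u_i)\le as/2$ for $u\in U$. By symmetrization, contraction and the inequality $L^\alpha\beta_i\le|X_i|$,
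\[
\E\max_{u\in U}\sum_i\phi(u_i)\beta_i\le\frac{as}2e^{-L}+2\E\max_{u\in U}\sum_i\eps_i\beta_iu_i\le\frac{as}2e^{-L}+\frac2{L^\alpha}.
\]
Since $\phi(u_i)=a/2$ for $i\in S(u)$, this gives $\E\max_u|S(u)\cap R|\le se^{-L}+4/(aL^\alpha)$. For an integer $1\le j\le s$, take
\[
L=L_j:=\log\frac{16s}j+\Bigl(\frac{64}{aj}\Bigr)^r.
\]
The last expectation is then at most $j/8$, so
\begin{equation}\label{eq:miss}
\Pp\bigl(\exists u\in U:|S(u)\cap R|\ge j/2\bigr)\le1/4.
\end{equation}

\emph{Step 2: counting subsets of the supports.} For an integer $0\le k\le s$, let $\cF_k$ be the family of all $k$-element sets contained in some $S(u)$. We claim that
\begin{equation}\label{eq:count}
\log|\cF_k|\le\Phi(k):=\sum_{j=1}^k(L_j+10\log2).
\end{equation}
Suppose not. Let $n(I)$ be the number of members of $\cF_k$ containing $I$, and choose $I$ with $|I|\le k$ to maximize $n(I)e^{-\Phi(k-|I|)}$. This quantity exceeds $1$ for $I=\varnothing$ and is at most $1$ when $|I|=k$. Hence $j:=k-|I|\ge1$ and $n(I)\ge1$. The numbers $L_j$ decrease with $j$. Thus, if $I'$ is disjoint from $I$ and $|I'|\le j$, maximality gives
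\[
\frac{n(I\cup I')}{n(I)}\le e^{\Phi(j-|I'|)-\Phi(j)}\le(2^{-10}e^{-L_j})^{|I'|}.
\]
Lemma \ref{lem:spread} therefore applies to $\{F\setminus I:I\subset F\in\cF_k\}$ with $\delta=e^{-L_j}$. Its conclusion contradicts \eqref{eq:miss}, which proves \eqref{eq:count}.

\emph{Step 3: choosing the sets.} Let $k:=\lceil Kph^{\kappa-\alpha}\rceil$, where $K\ge1$ will depend only on $r$. For large $p$ we have $k\le p\le s$. Put $\cF:=\bigcup_{j=0}^k\cF_j$. By \eqref{eq:count} and $r<1$,
\[
\log|\cF|\le\log(k+1)+\Phi(k)\lesssim k\Bigl(\log\frac{es}k+(ak)^{-r}\Bigr)\lesssim k(\log h+K^{-r}h),
\]
with constants independent of $K$. Choosing first $K$ and then $p$ large, we get
\[
\log|\cF|\le H:=(\alpha-1)kh\simeq ph^{\kappa+1-\alpha}.
\]
Let $d(I)$ be the number of members of $\cF$ containing $I$. For $I\in\cF$ define
\[
J(I):=\{i:d(I\cup\{i\})\ge p^{1-\alpha}d(I)\}\supset I.
\]
Since $\sum_id(I\cup\{i\})\le kd(I)$, we have $|J(I)|\le kp^{\alpha-1}\le p^\alpha$.

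Fix $u\in U$. Start with $I=\varnothing$, and as long as $S(u)\not\subset J(I)$, add to $I$ an element of $S(u)\setminus J(I)$. If $k$ additions were made, the resulting set $I\in\cF$ would satisfy $1\le d(I)<p^{(1-\alpha)k}|\cF|\le1$. So the procedure stops earlier, and $S(u)\subset J(I)$ for some $I\in\cF$.
\end{proof}

\begin{proposition}\label{prop:upperB}
For all $N$ and all $Q\ge3$, $\Lambda_r(N,Q)\lesssim Q^{\alpha-1}(\log Q)^{-\kappa}$.
\end{proposition}

\begin{proof}
By \eqref{eq:chain}, Lemma \ref{lem:dict} and summation over the dyadic values $p\le3Q$, it suffices to find a dictionary $\cD$ such that
\begin{equation}\label{eq:level}
\norm u_\cD\lesssim p^{\alpha-1}(\log p)^{-\kappa}\qquad(p\in\cP,\ u\in U_p).
\end{equation}
If $p$ is not large, include the pairs $(u,p)$, $u\in U_p$. Then \eqref{eq:level} holds because $\rho_p(u)\le p^{\alpha-1}$.

If $p$ is large, apply Lemma \ref{lem:cont} to $U_p$, and write $H_p$ for the resulting number. We may assume that
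\[
\max\{\log_2p,\log(ep^\alpha)\}\le H_p\le p.
\]
On each nonempty set of coordinates given by that lemma, apply Lemma \ref{lem:cover} with $\delta=1$ and $H=H_p$. Include all the resulting vectors with label $H_p$. There are at most $e^{CH_p}$ of them, and each satisfies $\rho_{H_p}(y)\le\sqrt{H_pp^\alpha}+H_p^\alpha$. Include also the pairs $(u^{\le a},p)$, where $u\in U_p$ and $a=p^{-1}(\log p)^{-\kappa}$. At most $H$ of the levels $p$ have $H_p\le H$, so we obtain a dictionary.

For $u\in U_p$, the vector $z:=\frac12\sqrt{H_pp}\,u^{>a}$ is supported on one of the chosen sets. Since $w_p(u)\le1$, it satisfies $\norm z_\infty\le1/2$ and $I_1(z)\le\norm z_2^2\le H_p$. Lemma \ref{lem:cover} and \eqref{eq:kappa} give
\[
\norm{u^{>a}}_\cD\le2p^{(\alpha-1)/2}+2H_p^{\alpha-1/2}p^{-1/2}\lesssim p^{\alpha-1}(\log p)^{-\kappa}.
\]
Together with \eqref{eq:small}, this proves \eqref{eq:level}.
\end{proof}

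\section{Signed graphs of random functions}

We turn to the lower bounds. Let $\Sigma$ be a finite set, let $f:\{1,\dots,s\}\to\Sigma$ be a random function, and let $\sigma_1,\dots,\sigma_s$ be independent symmetric signs, independent of $f$. The \emph{signed graph} of $f$ is the random vector
\[
\tau:=\sum_{i=1}^s\sigma_ie_{(i,f(i))}\in\R^d,\qquad d:=s|\Sigma|,
\]
where the coordinates are indexed by $\{1,\dots,s\}\times\Sigma$. Given $Q$, let $\tau^1,\dots,\tau^n$ be independent copies of $\tau$, independent of $X$, with $n:=\lfloor e^Q\rfloor-1$.

As in \cite{HW}, a sequence $(y_k)$ is called \emph{$W$-admissible} if $\rho_{p_k}(y_k)\le W$ for all $k$. The following lemma adapts the exclusion argument of that paper.

\begin{lemma}\label{lem:test}
Let $Q$ be large, $d\le e^{Q/2}$ and $0<W\le\frac14(Q/10)^\alpha$. Suppose that for every $W$-admissible sequence there is a set $J$ of coordinates such that
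\begin{equation}\label{eq:test}
\Pp\Bigl(\sum_{x\in J}|\tau_x|\ge\frac s2\Bigr)\le\frac14,\qquad
\Pp\Bigl(|\ip{y_k\one_{J^c}}\tau|\ge\frac s2\Bigr)\le2e^{-3p_k}\quad(k\ge1).
\end{equation}
Then some realization of $T=\{0,\tau^1,\dots,\tau^n\}$ satisfies
\[
m_X(T)\gtrsim W,\qquad b_X(T)\le2\,\E\max_{j\le n}|\ip{\tau^j}X|,
\]
where the last expectation is over both the sample and $X$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:VC} to the law of $(\tau,|\tau|)\in\R^{2d}$, where the absolute value is taken coordinatewise. With probability at least $3/4$, the empirical and true probabilities of all halfspaces differ by at most $Ce^{-Q/4}$. The bound on $b_X(T)$ holds with probability at least $1/2$. Fix a sample with both properties.

Let $(y_k)$ be any $W$-admissible sequence, and take $J$ from \eqref{eq:test}. If $p_k>Q/10$, then $\norm{y_k}_\infty\le1/4$, so the corresponding event in \eqref{eq:test} is empty. The union of the other events in \eqref{eq:test} is a union of at most $2e^{Q/10}+1$ halfspaces. Its empirical probability is at most
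\[
\frac14+2\sum_{k\ge1}(k+2)^{-3}+C(2e^{Q/10}+1)e^{-Q/4}<1.
\]
Thus some sample point $t$ avoids all these events. For $\theta:=t\one_{J^c}$ we have $\ip\theta t>s/2$, whereas $|\ip\theta{y_k}|<s/2$ for all $k$. Hence $t\notin\absconv\{y_k\}$, although $t\in T-T$. Theorem \ref{thm:HMO} finishes the proof.
\end{proof}

We first take a function with independent values.

\begin{proposition}\label{prop:lowerA}
Put $\ell:=\log N$. Suppose that $Q$ is large, $Q\le Q_N$ and $Q^{\alpha-1}\ge\ell^{3\alpha}$. Let
\[
\lambda:=\log\frac{eQ_N}Q,\qquad s:=\Bigl\lceil\frac{Q^\alpha}{\ell^{\alpha-1}\lambda}\Bigr\rceil.
\]
Then there are $d\le N$ and a set $T\subset\{-1,0,1\}^d$ of at most $e^Q$ vectors, each with at most $s$ nonzero coordinates, such that
\[
m_X(T)\gtrsim Q^\alpha,\qquad b_X(T)\lesssim\sqrt{sQ}.
\]
\end{proposition}

\begin{proof}
The assumptions imply that $N$ is large, $1\le\lambda\le\ell\le Q^{1/3}$ and
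\[
Q\ell^{2\alpha}\le s\le2N/\ell^{2\alpha-2}\le N.
\]
Let $K:=\lfloor N/s\rfloor$, and let $f(1),\dots,f(s)$ be independent and uniform on a set of size $K$. Then $N/2\le d=sK\le N\le e^{Q/2}$.

Given $X$, the variable $\ip\tau X$ is a sum of independent centered terms bounded by $\norm X_\infty$, and its variance is $\norm X_2^2/K$. Since $\E\norm X_2\lesssim\sqrt d$ and $\E\norm X_\infty\lesssim\ell^\alpha$, \eqref{eq:bern} gives
\[
\E\max_{j\le n}|\ip{\tau^j}X|\lesssim\sqrt{sQ}+Q\ell^\alpha\le2\sqrt{sQ}.
\]

It remains to check \eqref{eq:test} for $W:=\eta Q^\alpha$, where $\eta=\eta(r)>0$ is small. As $Q_N^\alpha=N/\ell^{\alpha-1}$, the definition of $s$ gives
\begin{equation}\label{eq:param}
\frac Ws\le\eta\,\ell^{\alpha-1}\lambda,\qquad\frac1K\le\frac{2s}N\le\frac{4e^{\alpha(1-\lambda)}}{\ell^{2\alpha-2}\lambda}.
\end{equation}
For a $W$-admissible sequence, let $J$ be the set of coordinates at which some $y_k$ exceeds $W(\ell/2)^{-\alpha}$ in absolute value. Only indices with $p_k<\ell/2$ contribute to $J$, and there are at most $\sqrt N$ of these. Each contributes at most $\ell^{2\alpha}$ coordinates, because $\norm{y_k}_2\le W$. By Markov's inequality, the first probability in \eqref{eq:test} is at most
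\[
\frac{2|J|}{Ks}\le\frac{4\ell^{2\alpha}}{\sqrt N}\le\frac14.
\]

Fix $k$, and write $p=p_k$, $y=y_k\one_{J^c}$ and $\gamma=8p/s$. Then $\norm y_2^2\le W^2/p$ and $\norm y_\infty\le W\max\{p,\ell/2\}^{-\alpha}$. For small $\eta$, \eqref{eq:param} gives
\[
\gamma\norm y_\infty\le8(W/s)(\ell/2)^{1-\alpha}\le\lambda/2.
\]
We use independence, the inequality $\cosh x-1\le x^2e^{|x|}$ and \eqref{eq:param} to get
\[
\log\E e^{\gamma\ip y\tau}\le\frac1K\sum_x\bigl(\cosh(\gamma y_x)-1\bigr)\le\frac{64pW^2}{Ks^2}e^{\lambda/2}\le256\,\eta^2p\,\lambda e^{\alpha(1-\lambda)+\lambda/2}.
\]
For small $\eta$ this is at most $p$, uniformly in $\lambda\ge1$. Chernoff's bound and symmetry yield $\Pp(|\ip y\tau|\ge s/2)\le2e^{-4p+p}$. Thus Lemma \ref{lem:test} applies.
\end{proof}

\section{Polynomial graphs with several degrees}

The term $Q\ell^\alpha$ in the preceding proof is too big when the dimension is very high. To remove it, we reduce the number of possible functions. We use the classical fact that a random polynomial of degree less than $k$ over a finite field has $k$-wise independent values \cite{Joffe}, and we combine many values of $k$ in one function. Put
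\[
s_0:=\frac{Q^{2\alpha-1}}{\Theta(Q)^2}=\begin{cases}Q^{(2\alpha-1)/3},&\alpha>2,\\ Q(\log Q)^{2\kappa},&1<\alpha\le2.\end{cases}
\]
For large $Q$ we have $Q\le s_0\le Q^\alpha/2$.

\begin{proposition}\label{prop:lowerB}
Let $Q$ be large, and let $s$ be an integer with $s_0\le s\le Q^\alpha$. There is a set $T\subset\R^d$ of at most $e^Q$ points such that
\[
\log d\le Qs^{-r}+C_r\log Q,\qquad m_X(T)\gtrsim Q^\alpha,\qquad b_X(T)\lesssim\sqrt{sQ}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the random function.} Let $\F$ be a finite field with $Q^{4\alpha}\le|\F|\le2Q^{4\alpha}$, and identify $\{1,\dots,s\}$ with a subset of $\F$. Put
\[
h:=\log|\F|,\qquad L:=Qs^{-r},\qquad p_*:=(Q^{2\alpha}/s)^{1/(2\alpha-1)}.
\]
Then $1\le L\le Q^{1-r}$ and $\sqrt Q\le p_*\le Q$. In particular $h\le p_*$. Also $L\le p_*$, because $p_*^{2\alpha-1}=(QL)^\alpha$.

Let $n_j:=\lceil Lj^{r-1}/h\rceil$. This is a nonincreasing sequence of positive integers. Let $k_*$ be the least $k$ with $h(n_1+\dots+n_k)\ge6p_*$, and define
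\[
H(k):=h\sum_{j\le\min\{k,k_*\}}n_j.
\]
Since $hn_j\le L+h\le2p_*$, we have $6p_*\le H(k_*)\le8p_*$, and hence $k_*\le8p_*/h\le s$. From $k^r\le\sum_{j\le k}j^{r-1}\le\alpha k^r$ we obtain
\begin{align}
H(k)&\ge\max\{Lk^r,kh\}&&(k\le k_*),\label{eq:Hlow}\\
H(k)&\le\alpha Lk^r+\min\{kh,8p_*\}&&(k\ge1).\label{eq:Hup}
\end{align}
Take independent vectors $a_j$, uniform on $\F^{n_j}\times\{0\}\subset\F^{n_1}=:\Sigma$, and set
\[
f(x):=\sum_{j=1}^{k_*}a_jx^{j-1}.
\]
The signed graph of $f$ has dimension $d$ with $\log d\le L+2h\le Q/2$.

The components of $f$ are independent. The $l$-th component is a uniform polynomial of degree less than $d_l:=\#\{j\le k_*:n_j\ge l\}$. By interpolation, its values at $k$ distinct points are uniform on a subspace of dimension $\min\{k,d_l\}$. Moreover, $\sum_l\min\{k,d_l\}=\sum_{j\le\min\{k,k_*\}}n_j$. Therefore, for every $I\subset\{1,\dots,s\}$ with $|I|=k$,
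\begin{equation}\label{eq:unif}
f|_I\ \text{is uniformly distributed on a set of exactly $e^{H(k)}$ functions.}
\end{equation}

\emph{Step 2: admissible sequences.} We check \eqref{eq:test} with $J=\varnothing$, $W=\eta Q^\alpha$ and $\eta=10^{-\alpha}/4$. Let $p\ge1$ and $\rho_p(y)\le W$.

If $p\ge p_*$, condition on $f$ and apply Hoeffding's inequality to the signs. Since $\norm y_\infty\le Wp^{-\alpha}$,
\[
\Pp\Bigl(|\ip y\tau|\ge\frac s2\Bigr)\le2\exp\Bigl(-\frac{sp^{2\alpha}}{8W^2}\Bigr)=2\exp\Bigl(-\frac p{8\eta^2}\Bigl(\frac p{p_*}\Bigr)^{2\alpha-1}\Bigr)\le2e^{-3p}.
\]

If $p<p_*$, let $B$ be the set of coordinates $x$ with $|y_x|\ge1/4$. Then $|B|\le16W^2\le e^{h/2}$. The coordinates outside $B$ contribute at most $s/4$ to $|\ip y\tau|$. So on the event $|\ip y\tau|\ge s/2$, the graph of $f$ contains at least $sp^\alpha/(4W)$ points of $B$. Put $k:=\min\{k_*,\lceil sp^\alpha/(4W)\rceil\}$. By \eqref{eq:unif} and \eqref{eq:Hlow}, the event has probability at most
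\[
|B|^ke^{-H(k)}\le e^{-H(k)/2}.
\]
This is at most $e^{-3p}$, because
\[
H(k)\ge\min\Bigl\{6p_*,\ L\Bigl(\frac{sp^\alpha}{4W}\Bigr)^r\Bigr\}=\min\{6p_*,10p\}\ge6p.
\]

\emph{Step 3: the expected supremum.} For a possible value of $f$, let $\xi_k^*(f)$ be the $k$-th largest of the numbers $\xi_{(i,f(i))}$, $i\le s$. Put
\[
g_k:=\log\frac{es}k+\frac{H(k)}k,\qquad Z:=\max_{k\le s}\max_f\frac{\xi_k^*(f)}{g_k},
\]
where $f$ runs over all its possible values. By \eqref{eq:unif}, at most $\binom ske^{H(k)}\le e^{kg_k}$ sets of size $k$ are contained in a possible graph. Since $g_k\ge1$, a union bound gives, for $z\ge2$,
\[
\Pp(Z>z)\le\sum_{k\le s}e^{-(z-1)kg_k}\le2e^{1-z}.
\]
Thus $\E Z^\alpha\lesssim1$.

Condition on $X$ and on the functions defining $\tau^1,\dots,\tau^n$. In each sum $\ip{\tau^j}X$, bound the $\lfloor Q\rfloor$ largest terms by their absolute values. The remaining terms form a Rademacher sum. By \eqref{eq:bern} without the term $BQ$, and after averaging,
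\begin{equation}\label{eq:width}
\E\max_{j\le n}|\ip{\tau^j}X|\lesssim\sum_{k\le Q}g_k^\alpha+\sqrt Q\Bigl(\sum_{Q<k\le s}g_k^{2\alpha}\Bigr)^{1/2}.
\end{equation}
For $k>Q$ we have $H(k)/k\le8$. As $\sum_{k\le s}\log^{2\alpha}(es/k)\lesssim s$, the second term is $\lesssim\sqrt{sQ}$. For the first term, \eqref{eq:Hup} and $\log^\alpha(es/k)\lesssim\sqrt{s/k}$ give
\begin{align*}
\sum_{k\le Q}g_k^\alpha&\lesssim\sqrt{sQ}+L^\alpha\sum_{k\le Q}k^{1-\alpha}+\sum_{k\ge1}\min\{h,p_*/k\}^\alpha\\
&\lesssim\sqrt{sQ}+\frac{Q^\alpha}{s_0}\sum_{k\le Q}k^{1-\alpha}+p_*(\log Q)^{\alpha-1}.
\end{align*}

We check that the last two terms are $\lesssim\sqrt{s_0Q}$. If $\alpha>2$, the series converges and $Q^\alpha/s_0=\sqrt{s_0Q}$. In this case $s_0/Q$ is a positive power of $Q$, so $p_*\le Q$ handles the last term.

If $\alpha<2$, the middle term is $\lesssim Q^2/s_0\le Q$. If $\alpha=2$, it is $\lesssim Q^2(\log Q)/s_0\le Q$, because $2\kappa=6/5$. In both of these cases, \eqref{eq:kappa} gives
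\[
p_*(\log Q)^{\alpha-1}\le Q(\log Q)^{\alpha-1-2\kappa/(2\alpha-1)}=Q(\log Q)^\kappa=\sqrt{s_0Q}.
\]
Hence the right-hand side of \eqref{eq:width} is $\lesssim\sqrt{sQ}$, and Lemma \ref{lem:test} completes the proof.
\end{proof}

\section{Proofs of the main theorems}

Embedding $\R^d$ into $\R^N$ by adding zero coordinates changes neither $b_X$ nor $m_X$. Indeed, by Jensen's inequality, projecting $y_k$ back to $\R^d$ does not increase the moments of $X_{y_k}$. So the sets constructed above may be used in any dimension $N\ge d$.

\begin{proof}[Proof of Theorem \ref{thm:joint}]
The upper bound by $\Theta$ follows from Propositions \ref{prop:upperA} and \ref{prop:upperB}. The upper bound by $\Psi$ is Proposition \ref{prop:upperPsi} when $N$ is large. For the remaining $N$ it follows from $\Lambda_r(N,Q)\lesssim N$ and $\Psi\ge1$.

We prove the lower bound. If $N$ or $Q$ is bounded by a constant depending on $r$, then $\min\{\Psi,\Theta\}\lesssim1$, and $T=\{0,e_1\}$ suffices. Assume that both are large, so that $\bar Q$ is large too, and put $\ell=\log N$.

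If $\bar Q^{\alpha-1}\ge\ell^{3\alpha}$, apply Proposition \ref{prop:lowerA} with $\bar Q$ in place of $Q$. It gives
\[
\Lambda_r(N,Q)\gtrsim\frac{\bar Q^{\alpha-1/2}}{\sqrt s}\simeq\Psi(N,Q).
\]

Suppose now that $\bar Q^{\alpha-1}<\ell^{3\alpha}$. Since $Q_N^{\alpha-1}\ge\ell^{3\alpha}$ for large $N$, we have $\bar Q=Q$, and $\ell$ exceeds a fixed positive power of $Q$. Take
\[
s:=\bigl\lceil\max\{s_0,(2Q/\ell)^\alpha\}\bigr\rceil\le Q^\alpha.
\]
The set in Proposition \ref{prop:lowerB} then has $\log d\le\ell/2+C_r\log Q\le\ell$. Consequently,
\[
\Lambda_r(N,Q)\gtrsim\frac{Q^{\alpha-1/2}}{\sqrt s}\simeq\min\bigl\{\Theta(Q),\,Q^{(\alpha-1)/2}\ell^{\alpha/2}\bigr\}.
\]
The second entry is at least $\Psi(N,Q)$, because $\log(eQ_N/Q)\le\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $\Lambda_r$ is nondecreasing in each variable. Fix $N$ and let $Q\to\infty$. Then $\Theta(Q)\to\infty$, while $\Psi(N,Q)$ is eventually equal to $(Q_N\log N)^{(\alpha-1)/2}=(N\log N)^{(1-r)/2}$. This gives \eqref{eq:dim}. Now fix $Q=\log M$ and let $N\to\infty$. Then $\Psi(N,Q)\to\infty$, and $\Theta(\log M)$ is the right-hand side of \eqref{eq:card}.
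\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balls}]
Let $q'=q/(q-1)$ and $\ell=\log N$. Jensen's inequality gives $b_X(B_q^N)=\E\norm X_{q'}\simeq_{r,q}N^{1/q'}$. Thus we must show that
\begin{equation}\label{eq:ball}
m_X(B_q^N)\simeq_{r,q}N^{1/q'}\ell^{(\alpha-1)(2/q-1)}.
\end{equation}
For bounded $N$ both sides are of order one, so let $N$ be large.

Take $\delta=\ell^{2\alpha-1}/N$. Since $\log(1+x)\le x^{q-1}/(q-1)$, we have $I_\delta(z)\le\ell$ whenever $\norm z_q^q\le(q-1)\ell\delta^{q-1}$. Lemmas \ref{lem:dict} and \ref{lem:sparse} give
\[
m_X(B_q^N)\lesssim_{r,q}\ell^{\alpha-1/q}\delta^{-1/q'}=N^{1/q'}\ell^{(\alpha-1)(2/q-1)}.
\]

For the converse, take the set $T$ of Proposition \ref{prop:lowerA} with $Q=Q_N$. Then $s\simeq N/\ell^{2\alpha-2}$ and $T\subset s^{1/q}B_q^N$. Hence
\[
m_X(B_q^N)\ge s^{-1/q}m_X(T)\gtrsim s^{-1/q}N\ell^{1-\alpha}\simeq N^{1/q'}\ell^{(\alpha-1)(2/q-1)}.
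\]
This proves \eqref{eq:ball}.
\end{proof}

\end{document}
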